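# Sharp Error Bounds for Label Shift with Ill-Conditioned Black Box Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, importance weights can be estimated by inverting a predictor's confusion matrix. The standard guarantees depend on the smallest singular value of that matrix, so one confusable pair of classes inflates the bound for all $k$ classes. We give an estimator whose error is instead governed by the Cramér–Rao risk of the instance, with leading constant one. The guarantee is non-asymptotic and holds in every Euclidean norm. It applies at sample sizes where the empirical confusion matrix is too noisy for operator-norm arguments. For uniform source labels, we prove that the resulting rate is minimax optimal. We also prove that the required number of labels is optimal, logarithm included, except under the most extreme shifts. Plain inversion cannot satisfy the same guarantee: its squared error can be larger by a factor of nearly $k$.

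## 1 Introduction

Suppose that a wildlife survey trains a classifier $f$ to recognize a thousand bird species, and then moves its cameras to a new region. Each species looks as it did before, but the abundances have changed. The classifier is excellent, except on two warblers that it can barely tell apart. We expect poor counts for those two. *Should they also spoil our guarantee for the other 998? How many labeled photographs do we really need?*

This is a *label shift* problem. Given $n$ labeled source examples and $m$ unlabeled target examples, we want the ratios $w_j=q_j/p_j$ of target to source class probabilities. Black Box Shift Estimation (BBSE; Lipton, Wang & Smola, 2018) returns $\hat C^{-1}\hat\mu$, where $\hat C$ is the empirical confusion matrix and $\hat\mu$ is the histogram of target predictions. Let $\sigma$ be the smallest singular value of the population confusion matrix $C$. Their Theorem 3 shows that if $n>80\sigma^{-2}\log n$, then with high probability
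$$
\|\hat C^{-1}\hat\mu-w\|_2^2\lesssim \frac1{\sigma^2}\Big(\frac{\|w\|_2^2\log n}{n}+\frac{k\log m}{m}\Big).\tag{1}
$$

Bound (1) treats every observation as if it pushed the estimate in the worst direction. To first order, however, an observation with prediction $i$ acts only through the $i$-th column of $C^{-1}$. We show that these columns control both the error and the required sample size. Our results are:

1. A finite-sample bound whose leading term is the Cramér–Rao risk of the instance (Theorem 3).
2. As a special case, an improvement of (1) in which $\|w\|_2^2$ falls to at most $\|w\|_\infty$ and the factors $k$, $\log n$ and $\log m$ disappear. The required $n$ is multiplied by $\max_jp_j$ (Corollary 4).
3. Lower bounds for both the rate and the required $n$ (Theorem 5).
4. An example showing that BBSE itself cannot achieve item 1 (Proposition 6).

The estimator attaches a random complex weight to each source example before inverting. It (i) uses the same data and assumptions as BBSE, (ii) needs no knowledge of $\sigma$, $w$, or the norm in which it will be judged, and (iii) attains the optimal rate with a single linear solve.

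## 2 Prior Work

Confusion-matrix inversion goes back to Buck & Gart (1966), Saerens et al. (2002) and Forman (2008). Azizzadenesheli et al. (2019) improve (1) by regularization. Their estimator, RLLS, needs no minimum sample size, and with probability $1-\delta$ has squared error of order at most
$$
\frac1{\sigma^2}\Big(\frac{\|w-\mathbf 1\|_2^2\log(k/\delta)}{n}+\frac{\log(1/\delta)}{n}+\frac{\log(1/\delta)}{m}\Big).\tag{2}
$$
Dussap et al. (2023) bound the squared error of the target proportions by $\Delta_{\min}^{-1}(\|w\|_2^2/n+1/m)\log(k/\delta)$, up to constants. Here $\Delta_{\min}$ is the smallest nontrivial eigenvalue of a centered empirical Gram matrix, and $w$ is formed with the empirical source proportions. Dussap (2024) develops covariance-weighted versions. Garg et al. (2020) analyze maximum likelihood with calibrated predictors, again through a smallest eigenvalue. Tian et al. (2023) study asymptotic efficiency, and Li et al. (2026) construct finite-sample confidence regions.

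BBSE solves an exactly identified linear moment equation, as in instrumental variable regression. The bounds of Xia et al. (2024) for that problem are the closest in form to ours. Their leading term involves the trace of the asymptotic covariance, but they also depend on an operator-norm discrepancy between the empirical and population matrices. Our main task is to do without that quantity.

We borrow several ideas. Complex randomization is used to cancel bias in the measurement error literature (Stefanski & Cook, 1995). Koltchinskii (2022) and Dereziński et al. (2021) give other bias corrections for matrix functionals and inverses. Following a resolvent along a stopped martingale is a technique from random matrix theory (von Soosten & Warzel, 2019). Our sample-size lower bound uses moment matching (Lepski et al., 1999; Wu & Yang, 2016). What we add is that cancelling the bias lets each column of a noisy inverse be controlled through the other columns alone.

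## 3 Problem setup

We observe $(x_t,y_t)_{t\le n}$ iid from $P$ and, independently, $(x'_t)_{t\le m}$ iid from the feature marginal of $Q$. Labels lie in $\{1,\dots,k\}$, with probabilities $p_j$ under $P$ and $q_j$ under $Q$. The predictor $f$ is fixed and outputs a label. Let
$$
C_{ij}=P(f(x)=i,\ y=j),\qquad \mu_i=Q(f(x)=i).
$$
With $X_t=e_{f(x_t)}e_{y_t}^\top$, the empirical versions are $\hat C=\frac1n\sum_tX_t$ and $\hat\mu=\frac1m\sum_te_{f(x'_t)}$. We keep the assumptions of Lipton et al.:

- **A.1** The law of $x$ given $y$ is the same under $P$ and $Q$.
- **A.2** Every class with $q_j>0$ has $p_j>0$.
- **A.3** $C$ is invertible.

They imply $\mu=Cw$. We measure the size of the shift by
$$
\rho=\sum_jp_jw_j^2=\sum_jq_jw_j\le\|w\|_\infty .
$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c,K$ denote positive absolute constants.

Fix any Euclidean (inner-product) norm $\|\cdot\|$ on $\mathbb R^k$. Extend it to $\mathbb C^k$ by $\|v\|^2=\|\mathrm{Re}\,v\|^2+\|\mathrm{Im}\,v\|^2$. The main examples are $\|\cdot\|_2$ and the source-weighted norm $\|v\|_P^2=\sum_jp_j|v_j|^2$. Put
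$$
g_i=C^{-1}e_i,\qquad M=\max_i\|g_i\|.
$$
The typical and the largest size of $C^{-1}X_tv$ are given by
$$
s(v)=\Big(\sum_{i,j}C_{ij}\|g_i\|^2|v_j|^2\Big)^{1/2},\qquad b(v)=\max_{i,j:\,C_{ij}>0}\|g_i\|\,|v_j| .
$$
Both satisfy the triangle inequality, and $s\le b$. Define the *critical sample size*
$$
n_*=\sup_{v\ne0}\ \max\Big\{\frac{s(v)^2}{\|v\|^2},\ \frac{b(v)}{\|v\|}\Big\}.
$$
It depends on $C$ and the norm, and not on the target.

Our benchmark is the first-order error $\Lambda=C^{-1}(\hat\mu-\hat Cw)$. Its mean square is exactly
$$
R=\mathbb E\|\Lambda\|^2=\frac{s(w)^2-\|w\|^2}{n}+\frac{\sum_i\mu_i\|g_i\|^2-\|w\|^2}{m}.
$$
When $C$ and $w$ have positive entries, the labels and predictions locally follow two unconstrained multinomial models. Then $R$ is the Cramér–Rao bound for estimators based on these data, and their local asymptotic minimax risk (van der Vaart, 1998, Ch. 8). Finally, write
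$$
u=C^{-1}(\hat\mu-\mu),\qquad \bar R=\frac{s(w)^2}{n}+\mathbb E\|u\|^2=R+\frac{\|w\|^2}{n}.
$$

## 4 Main results

We first relate $n_*$ to more familiar quantities.

**Lemma 1.** *In every norm, $n_*\ge1/p_{\min}$. In $\|\cdot\|_2$, we have $n_*\le p_{\max}M^2\le p_{\max}/\sigma^2$. In $\|\cdot\|_P$, we have $n_*\le M^2$. In both of these norms, $R\ge(1-p_{\max})\bar R$.*

*Proof.* Since $e_j=\sum_iC_{ij}g_i$, we have $\|e_j\|\le\sqrt{p_j}\,s(e_j)\le p_jM$. This gives the first claim. Always $s(v)\le M\|v\|_P$ and $b(v)\le M\|v\|_\infty$. The upper bounds on $n_*$ follow, because $\|e_j\|\le p_jM$ reads $1\le p_jM$ in $\|\cdot\|_2$ and $p_j^{-1/2}\le M$ in $\|\cdot\|_P$. In both norms, $s(w)^2=\sum_jw_j^2s(e_j)^2\ge\|w\|^2/p_{\max}$, which gives the last claim. ∎

Let $\alpha=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$.

**Lemma 2.** *We have $\mathbb E\alpha=1$ and $\mathrm{Var}(\mathrm{Re}\,\alpha)=1$. For every complex $z$ with $|z|<1/2$,*
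$$
\mathbb E\frac{\alpha}{1+\alpha z}=1 .
$$

*Proof.* Integration gives $\mathbb E\alpha=1$ and $\mathbb E\alpha^r=0$ for $r\ge2$. Hence $\mathbb E(\mathrm{Re}\,\alpha)^2=\mathbb E|\alpha|^2/2=2$. For the last claim, expand the geometric series. ∎

Choose an integer $B\ge1$ and draw independent copies $\alpha_{r,t}$ of $\alpha$, independently of the data. Our estimator is
$$
\hat w=\mathrm{Re}\ \frac1B\sum_{r=1}^B\Big(\frac1n\sum_{t=1}^n\alpha_{r,t}X_t\Big)^{-1}\hat\mu ,\tag{3}
$$
with $\hat w=\mathbf 1$ if one of the matrices is singular.

**Theorem 3 (Error bounds).** *Assume A.1–A.3, and fix a Euclidean norm and $\delta\in(0,1)$. Let $L=\log(10kB/\delta)$ and $L_0=\log(10B/\delta)$, and suppose that*
$$
\varepsilon:=\sqrt{n_*L/n}\le1/100 .
$$
*Then for every $m\ge1$ there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$
\Big(\mathbb E\big[\|\hat w-w-\Lambda\|^2\,\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le\big(K\varepsilon+B^{-1/2}\big)\sqrt{\bar R}.\tag{4}
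$$
*Moreover, on $\mathcal E$,*
$$
\|\hat w-w\|\lesssim\sqrt{\bar RL_0}+M\Big(\frac{\|w\|_\infty L_0}{n}+\min\Big\{1,\frac{L_0}m\Big\}\Big)\lesssim M\sqrt{\Big(\frac\rho n+\frac1m\Big)L_0}.\tag{5}
$$

Take either norm of Lemma 1, with $p_{\max}$ bounded away from one. By (4), $\mathbb E[\|\hat w-w\|^2\mathbf 1_{\mathcal E}]\le(1+o(1))R$ whenever $\varepsilon\to0$ and $B\to\infty$. This holds uniformly in $k$, $C$, $w$ and $m$. Taking $B=1$ costs only a constant factor.

Replacing every column norm by $1/\sigma$ gives a statement in the parameters of (1). Let $\hat p$ be the empirical source label distribution, and let $\hat q=\mathrm{diag}(\hat p)\hat w$.

**Corollary 4.** *Let $B=1$ and $n\ge10^4p_{\max}\sigma^{-2}\log(10k/\delta)$. With probability at least $1-2\delta$,*
$$
\|\hat w-w\|_2^2\lesssim\frac{\log(10/\delta)}{\sigma^2}\Big(\frac\rho n+\frac1m\Big),\qquad
\|\hat q-q\|_2^2\lesssim\frac{\rho\log(10/\delta)}n+p_{\max}^2\|\hat w-w\|_2^2 .
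$$

Since $\rho\le1+p_{\max}\|w-\mathbf 1\|_2^2$, the first term of (2) is reduced by a factor of at least $1/p_{\max}$. When our condition on $n$ fails, (2) is at least of order $\|w-\mathbf 1\|_2^2/p_{\max}$, which is no better than guessing $\hat w=\mathbf 1$.

Theorem 3 can gain much more than the corollary. In the bird example, let $p$ be uniform, $w\le2$, $\|w-\mathbf 1\|_2^2\asymp k$ and $m=n$. Let $f$ be perfect except within one pair, where its accuracy is $(1+\gamma)/2$ with $\gamma\le k^{-1/2}$. Then $\sigma=\gamma/k$. Two columns of $C^{-1}$ have norm of order $k/\gamma$, and the rest have norm $k$. At constant confidence, the guarantees have these orders:

| Guarantee | Squared error | Informative once $n$ exceeds |
|---|---|---|
| BBSE, (1) | $k^3\log n/(\gamma^2n)$ | $k^2\log n/\gamma^2$ |
| RLLS, (2) | $k^3\log k/(\gamma^2n)$ | $k^2\log k/\gamma^2$ |
| Theorem 3, (4) | $k/(\gamma^2n)$ | $k\log k/\gamma^2$ |

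*Proof of Theorem 3.* Put $\tau=n_*/n$, so $\tau\le\varepsilon^2\le10^{-4}$. Until the last step we study a single replicate and drop the index $r$.

**A column norm.** For a complex matrix $A$, let $|A|=\max_i\|Ae_i\|/\|g_i\|$. Then $|C^{-1}|=1$ and $|AA'|\le\|A\|_{\rm op}|A'|$, where the operator norm is induced by $\|\cdot\|$. For fixed $A$ and $v$, the definitions and Jensen's inequality give
$$
\|AX_tv\|\le|A|\,b(v)\ \text{ a.s.},\qquad \mathbb E\|AX_tv\|^2\le|A|^2s(v)^2,\qquad\|ACv\|\le|A|\,s(v).\tag{6}
$$
In particular, $\|AC/n\|_{\rm op}\le|A|\sqrt{n_*}/n\le\tau|A|$.

**Adding one example at a time.** Define
$$
C_t=C+\frac1n\sum_{l\le t}(\alpha_lX_l-C),\qquad G_t=C_t^{-1}.
$$
Thus $C_0=C$, and $C_n$ is the matrix inverted in (3). Let $\mathcal F_t$ be generated by $(X_l,\alpha_l)_{l\le t}$. Let $T$ be the first $t$ with $|G_t-C^{-1}|>40\varepsilon$, or $T=n$ if there is none. The following computation shows by induction that $G_t$ exists for all $t\le T$.

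Let $1\le t\le T$, so that $|G_{t-1}|\le1.4$. By a Neumann series,
$$
H_t=(C_{t-1}-C/n)^{-1}=(I-G_{t-1}C/n)^{-1}G_{t-1}
$$
exists and $|H_t|\le2$. It is $\mathcal F_{t-1}$-measurable. The resolvent identity $H_t=G_{t-1}+H_tCG_{t-1}/n$ gives $|H_t-C^{-1}|\le40\varepsilon+3\tau\le41\varepsilon$.

Write $X_t=e_ie_j^\top$ and $z_t=(H_te_i)_j/n$. Since $C_{ij}>0$ almost surely,
$$
n|z_t|\,\|g_i\|\le b(H_te_i)\le n_*\|H_te_i\|\le2n_*\|g_i\| .
$$
So $|z_t|\le2\tau$, and the Sherman–Morrison formula applies:
$$
G_t=H_t-\frac{\beta_t}nH_tX_tH_t,\qquad\beta_t=\frac{\alpha_t}{1+\alpha_tz_t}.
$$
Here $|\beta_t|\le2.01$ and $|\beta_t-\alpha_t|\le9\tau$. By Lemma 2,
$$
\mathbb E[\beta_t\mid\mathcal F_{t-1},X_t]=1.\tag{7}
$$
This is the purpose of the weights: the denominator contributes no drift.

**Increments.** Fix $v\in\mathbb C^k$, and set $v_t=G_tCv$ and $\tilde v_t=H_tCv$. Then $v_0=v$ and $\tilde v_t=v_{t-1}+H_tCv_{t-1}/n$. For $t\le T$ we obtain $v_t-v_{t-1}=\xi_t+d_t$, where
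$$
\xi_t=-\frac1nH_t(\beta_tX_t-C)\tilde v_t,\qquad d_t=-(H_tC/n)^2v_{t-1}.
$$
By (7), the $\xi_t\mathbf 1_{t\le T}$ are martingale differences. By (6), $\|\tilde v_t-v_{t-1}\|\le2s(v_{t-1})/n$, and hence
$$
s(\tilde v_t-v_{t-1})\le b(\tilde v_t-v_{t-1})\le2\tau\,s(v_{t-1}).\tag{8}
$$
Applying (6) again, on $\{t\le T\}$ we have
$$
\|\xi_t\|\le\frac{7\,b(v_{t-1})}n,\qquad
\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\frac{25\,s(v_{t-1})^2}{n^2},\qquad
\|d_t\|\le\frac{4\sqrt{n_*}\,s(v_{t-1})}{n^2}.\tag{9}
$$

**Tail bound for one vector.** For $1\le\ell\le L$, let
$$
\omega=\omega_\ell(v)=s(v)\sqrt{\ell/n}+b(v)\ell/n\le2\varepsilon\|v\| .
$$
We claim that with probability at least $1-2e^{-\ell}$,
$$
\max_{t\le T}\|v_t-v\|\le20\,\omega_\ell(v)\le40\varepsilon\|v\|.\tag{10}
$$
Let $T'$ be the first $t\le T$ with $\|v_t-v\|>20\omega$, or $T'=T$ if there is none. For $t\le T'$,
$$
s(v_{t-1})\le\bar s:=s(v)+20\sqrt{n_*}\,\omega,\qquad b(v_{t-1})\le\bar b:=b(v)+20n_*\omega .
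$$
Apply Lemma 7 (Appendix B) to $\sum_t\xi_t\mathbf 1_{t\le T'}$ and add the drift. With probability at least $1-2e^{-\ell}$,
$$
\begin{aligned}
\|v_{T'}-v\|&\le5\bar s\sqrt{2\ell/n}+5\bar b\ell/n+4\bar s\sqrt{\tau/n}\\
&\le10\big(\bar s\sqrt{\ell/n}+\bar b\ell/n\big)\le10\omega+400\varepsilon\omega\le14\omega .
\end{aligned}
$$
On this event the level $20\omega$ is never crossed, which proves (10).

**Mean square for one vector.** Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, and likewise for scalars. Let $D=\max_t\|v_{t\wedge T}-v\|_{L^2}$, which is finite. Then $\|s(v_{t-1})\mathbf 1_{t\le T}\|_{L^2}\le s(v)+\sqrt{n_*}D$. Orthogonality of martingale differences and (9) give
$$
D\le(5+4\sqrt\tau)\,\frac{s(v)+\sqrt{n_*}D}{\sqrt n},\qquad\text{and so}\qquad D\le\frac{6s(v)}{\sqrt n}\le6\varepsilon\|v\|.\tag{11}
$$
Together with (8), this yields $\|s(\tilde v_t-v)\mathbf 1_{t\le T}\|_{L^2}\le7\varepsilon s(v)$.

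Now compare $\xi_t$ with $\lambda_t=-C^{-1}(\alpha_tX_t-C)v/n$. We have $\xi_t-\lambda_t=-(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])/n$, where
$$
Y_t=\beta_tH_tX_t(\tilde v_t-v)+\beta_t(H_t-C^{-1})X_tv+(\beta_t-\alpha_t)C^{-1}X_tv .
$$
By (6), each of these three terms, multiplied by $\mathbf 1_{t\le T}$, has $L^2$ norm $\lesssim\varepsilon s(v)$. Orthogonality then gives $\|\sum_{t\le T}(\xi_t-\lambda_t)\|_{L^2}\lesssim\varepsilon s(v)/\sqrt n$. By (9) and (11), $\sum_{t\le T}d_t$ obeys the same bound. Therefore
$$
\big\|\big(G_nCv-v+C^{-1}(C_n-C)v\big)\mathbf 1_{T=n}\big\|_{L^2}\lesssim\varepsilon s(v)/\sqrt n.\tag{12}
$$

**Combining the pieces.** The vector $u$ is independent of the source data and the weights. We may therefore apply (10) and (11) conditionally with $v=u$. Also $\|w\|=\|\sum_i\mu_ig_i\|\le M$, so $u$ is an average of $m$ iid centered vectors of norm at most $2M$.

Let $\mathcal E$ be the event on which all of the following hold:

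- In every replicate, (10) holds for $v=g_1,\dots,g_k$ with $\ell=L$.
- In every replicate, (10) holds for $v=w$ and $v=u$ with $\ell=L_0$.
- $\|u\|\le\sqrt{2L_0\,\mathbb E\|u\|^2}+2ML_0/m$.

By Lemma 7 and a union bound, $\mathbb P(\mathcal E^c)\le2kBe^{-L}+(4B+2)e^{-L_0}\le\delta$. For $v=g_i$ we have $v_t=G_te_i$, so the first condition gives $|G_T-C^{-1}|\le40\varepsilon$. Hence on $\mathcal E$, every replicate has $T=n$ and an invertible $C_n$.

Since $\hat\mu=Cw+Cu$, on $\mathcal E$ we have $\|\hat w-w\|\le20\omega_{L_0}(w)+1.4\|u\|$. With $b(w)\le M\|w\|_\infty$ and $\|u\|\le2M$, this is the first inequality in (5). The second follows from $\bar R\le M^2(\rho/n+1/m)$ and
$$
\|w\|_\infty^2\le\rho/p_{\min}\le\rho n_*\le\rho n/L_0.\tag{13}
$$

For (4), apply (12) to $w$ and (11) to $u$. In each replicate, on $\mathcal E$,
$$
G_n\hat\mu-w=u-C^{-1}(C_n-C)w+Z,\qquad\|Z\mathbf 1_{\mathcal E}\|_{L^2}\le K\varepsilon\sqrt{\bar R}.
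$$
Average over the replicates and take real parts. With $\bar\alpha_t=\frac1B\sum_r\mathrm{Re}\,\alpha_{r,t}$, we get
$$
\hat w-w=\Lambda-\frac1n\sum_t(\bar\alpha_t-1)C^{-1}X_tw+\bar Z,
$$
where $\bar Z$ obeys the same bound as $Z$. By Lemma 2, the middle term has mean square at most $s(w)^2/(nB)\le\bar R/B$. ∎

We next ask whether any estimator could do better. Let $p$ be uniform, and use $\|\cdot\|_2$. Consider all problems that satisfy A.1–A.3, $\|w\|_2\le W$ and $M\le M_0$. Let $\mathfrak M$ be the infimum of those $r$ for which some estimator has squared error at most $r$ with probability at least $0.9$ on every such problem. A uniform source forces $\sqrt k\le\|w\|_2\le k$ and $M\ge k$, so the ranges below are the full ranges up to constants.

**Theorem 5 (Optimality).** *Let $2\sqrt k\le W\le k$ and $M_0\ge22k$, and put $n_0=M_0^2/k$. For every $m\ge1$,*
$$
\mathfrak M\asymp\begin{cases}\min\Big\{W^2,\ M_0^2\Big(\dfrac{W^2}{kn}+\dfrac1m\Big)\Big\}&\text{if }n\ge Kn_0\log k,\\[2mm] W^2&\text{if }n\le c\,n_0\log(ek/W).\end{cases}
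$$

If $W\le k^{0.99}$, the two thresholds agree up to a constant factor. Below them, no method improves on the guess $\hat w=0$ by more than a constant factor, even with unlimited target data. In particular, the $\log k$ in the condition of Theorem 3 cannot be removed.

Finally, Theorem 3 is false for the unweighted inverse.

**Proposition 6 (Plain inversion is suboptimal).** *Let $k\to\infty$ through multiples of four, with $k\log k\ll n\ll k^2$ and $m\ge n$. There are problems with uniform $p$ and $0\le w\le2$ on which the estimator (3) with $B=1$ has $\|\hat w-w\|_2^2=O_{\mathbb P}(k^2/n)$. On the same problems, with probability tending to one, either $\hat C$ is singular or*
$$
\|\hat C^{-1}\hat\mu-w\|_2^2\ge c\,k^4/n^2 .
$$

In these problems, $\|C^{-1}(\hat C-C)\|_{\rm op}>1/2$ with probability tending to one, since otherwise the BBSE error would be at most $2\|\Lambda\|_2$. They also have $\sigma\le k^{-3/2}$. Bounds (1) and (2) therefore need at least order $k^3$ labels to be informative, while Theorem 3 needs order $k\log k$.

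Appendix A proves Corollary 4, Theorem 5 and Proposition 6.

## 5 Application of the results

Estimated weights are mainly used to reweight a training loss. Let $\hat w^+=\max(\hat w,0)$. For every loss function $\phi(x,y)$ with values in $[0,1]$,
$$
\big|\mathbb E_P[\hat w^+_y\,\phi(x,y)]-\mathbb E_Q[\phi(x,y)]\big|\le\sum_jp_j|\hat w_j^+-w_j|\le\|\hat w-w\|_P ,
$$
where the expectations are over a fresh example.

Let $M_P=\max_i\|g_i\|_P$ and $B=1$, and suppose that $n\ge10^4M_P^2\log(10k/\delta)$. By Lemma 1 and Theorem 3, with probability at least $1-\delta$ the right side is
$$
\lesssim M_P\sqrt{(\rho/n+1/m)\log(10/\delta)} .
$$
This bounds the bias of the reweighted risk for all classifiers at once, under any source label distribution.

## 6 Discussion

**Choosing a predictor.** Lipton et al. suggest preferring predictors with large $\sigma$. Theorem 3 indicates that once $n$ is well above $n_*\log k$, the relevant criterion is $R$. It weights each column of $C^{-1}$ by how often the corresponding prediction occurs.

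**Soft predictions.** Suppose that $f(x)$ is a probability vector, and replace $e_{f(x)}$ by $f(x)$, with $C=\mathbb EX_t$ and $\mu=\mathbb E\hat\mu$. Each $X_t$ still has rank one. Inequalities (6) and the bound on $z_t$ follow by averaging over $i$ with weights $f_i(x)$. Theorem 3 then holds with the same proof and $\bar R=s(w)^2/n+\mathbb E\|u\|^2$, although $\bar R$ may now be much larger than $\mathbb E\|\Lambda\|^2$.

**Limitations and future work.** Our condition forces $np_{\min}\gtrsim\log k$. With rarer source classes, the bound of Dussap et al. for $q$ can apply when ours does not. Theorem 5 treats uniform sources, and its two thresholds do not match when $W=k^{1-o(1)}$. We have not optimized constants or run experiments.

## A Proofs

Throughout this appendix the norm is $\|\cdot\|_2$.

*Proof of Corollary 4.* The first bound follows from Lemma 1, (5) and $M\le1/\sigma$. For the second, write
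$$
\hat q-q=\mathrm{diag}(\hat p)(\hat w-w)+\frac1n\sum_t(w_{y_t}e_{y_t}-q).
$$
Lemma 1 gives $np_j\ge10^4\log(10k/\delta)$. By Chernoff's bound, $\hat p_j\le2p_j$ for all $j$ with probability at least $1-\delta/2$. The summands are centered, with second moment at most $\rho$ and norm at most $2\|w\|_\infty$. By Lemma 7 and (13), their average has norm $\lesssim\sqrt{\rho L_0/n}$ with probability at least $1-\delta/5$. ∎

**A family of hard problems.** Both remaining proofs use the following construction. The feature is the prediction itself, so access to raw features gives no advantage.

Let $4J\le k$, and put $I=\{1,\dots,J\}$, $I'=\{J+1,\dots,2J\}$ and $h=2J$. Index $4J$ of the classes by pairs $(j,\eta)$, with $j\in I\cup I'$ and $\eta=\pm1$. Any remaining classes are predicted perfectly and have target probability zero. The parameters are
$$
0<\gamma\le1,\qquad\gamma/\sqrt J\le\gamma_0\le1/2,\qquad a_j\in[1/2,1]\quad(j\in I).
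$$
Define $2J\times2J$ matrices $U$ and $V$ by
$$
Ue_j=\begin{cases}\frac12(e_j+e_h),&j\in I,\\ \frac12e_j+\frac1{4J}\mathbf 1_{I'}+\frac14e_h,&j\in I',\end{cases}
$$
$$
(V\psi)_i=\begin{cases}\frac12\gamma a_i\psi_i,&i\in I,\\ \frac14\big(\psi_i-\frac1J\sum_{j\in I'}\psi_j\big),&i\in I'\setminus\{h\},\\ \frac12\big(\gamma\sum_{j\in I}\psi_j+\gamma_0\sum_{j\in I'}\psi_j\big),&i=h.\end{cases}
$$
The columns of $U$ sum to one, and $|V_{ij}|\le U_{ij}$. Hence
$$
C_{(i,\zeta),(j,\eta)}=\frac{U_{ij}+\eta\zeta V_{ij}}{2k}
$$
defines a confusion matrix with uniform source labels. It maps the vector with entries $\varphi_j+\eta\psi_j$ to the vector with entries $(U\varphi+\zeta V\psi)_i/k$.

Direct substitution gives the inverses:
$$
U^{-1}e_i=\begin{cases}2e_i-\frac1{2J}\mathbf 1_{I'}-\frac12e_h,&i\in I',\\2e_i-U^{-1}e_h,&i\in I,\end{cases}
\qquad
V^{-1}e_i=\begin{cases}\frac2{\gamma_0J}\mathbf 1_{I'},&i=h,\\4(e_i-e_h),&i\in I'\setminus\{h\},\\ \frac2{\gamma a_i}e_i-\frac1{a_i}V^{-1}e_h,&i\in I.\end{cases}
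$$
It follows that
$$
\|g_{(i,\zeta)}\|^2=\frac{k^2}2\big(\|U^{-1}e_i\|^2+\|V^{-1}e_i\|^2\big)\le\frac{k^2}2\Big(25+\frac{32}{\gamma^2}\Big).
$$
The other columns of $C^{-1}$ have norm $k$, so $M^2\le30k^2/\gamma^2$.

Take weights $w_{(j,\eta)}=\frac k{4J}(1+\eta\theta_j)$ with $|\theta_j|\le1$, where $\theta_j$ equals a common value $\theta_0$ on $I'$. Let $\bar\theta$ be the mean of $\theta_j$ over $I$. Then
$$
\mu_{(i,\zeta)}=\frac{(U\mathbf 1+\zeta V\theta)_i}{4J}.
$$
Thus $\mu$ depends on the parameters only through the products $\gamma a_j\theta_j$ and the number $\gamma\bar\theta+\gamma_0\theta_0$. Any two such weight vectors satisfy
$$
\|w\|^2\le\frac{k^2}{2J},\qquad\|w-w'\|^2\ge\frac{k^2}{8J}(\theta_0-\theta_0')^2.\tag{14}
$$

*Proof of Theorem 5.* The guess $\hat w=0$ gives $\mathfrak M\le W^2$. The other upper bound is (5) with $B=1$ and $\delta=0.1$, since $n_*\le n_0$ and $\rho\le W^2/k$.

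For the lower bounds, take $J=\lceil k^2/(2W^2)\rceil$ and $\gamma=\sqrt{30}\,k/M_0\le1/4$. Then $4J\le k$ and $W^2\le k^2/J\le2W^2$, so the family lies in the class. By (14) and the usual reduction to testing, $\mathfrak M\gtrsim W^2d^2$ whenever there are two priors such that:

- their values of $\theta_0$ are separated by at least $d$, and
- the resulting laws of the data are within total variation $1/2$.

**Two-point bounds.** Set $a_j=1$ and $\theta_j=0$ on $I$, and let $\gamma_*=\gamma/\sqrt J$.

First take $\gamma_0=\gamma_*$ and $\theta_0\in\{0,\Delta\}$. The source law is unchanged. Two entries of $\mu$, each at least $3/16$, change by $\gamma_*\Delta/8$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}\le m\gamma_*^2\Delta^2/6$. Choose $\Delta^2=\min\{1,1/(m\gamma_*^2)\}$ and apply Pinsker's inequality. Since $W^2/\gamma_*^2\ge M_0^2/60$, we get $\mathfrak M\gtrsim\min\{W^2,M_0^2/m\}$.

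Next compare $(\gamma_0,\theta_0)=(\gamma_*,1)$ with $((1+\Delta)\gamma_*,\,1/(1+\Delta))$, where $\Delta\le1$. Now $\mu$ is unchanged. In $C$, there are $4J$ entries, each at least $1/(16k)$, that change by $\gamma_*\Delta/(4k)$. So $\mathrm{KL}\le4n\gamma^2\Delta^2/k=120n\Delta^2/n_0$. Choosing $\Delta^2=\min\{1,n_0/(720n)\}$ gives $\mathfrak M\gtrsim W^2\min\{1,n_0/n\}$.

These two bounds prove the first case of the theorem. They also prove the second when $J$ is below any fixed absolute constant, because $\log(ek/W)\le1+\frac12\log(2J)$.

**Moment matching.** Assume now that $J$ is large, and let $D=\lfloor(\log J)/10\rfloor$. Then $\log(ek/W)\le20D$. Let $\pi_0$ and $\pi_1$ be the laws of $a=(D+r)/(2D)$, where $r\sim\mathrm{Bin}(D,1/2)$ is conditioned to be even or odd, respectively. Their moments of order below $D$ agree, because a $D$-th finite difference annihilates polynomials of lower degree. The identity
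$$
\sum_{r=0}^D\binom Dr\frac{(-1)^r}{D+r}=\frac{(D!)^2}{D\,(2D)!}
$$
shows that the two means of $1/(2a)$ are $\theta_*\pm\Delta$ for some $\theta_*$, where
$$
\Delta=2^{-D}\binom{2D}D^{-1},\qquad J^{-1/4}\le8^{-D}\le\Delta\le1/4 .
$$

Draw $(a_j)_{j\in I}$ iid from $\pi_0$, or iid from $\pi_1$, and set
$$
\theta_j=\frac1{2a_j}\quad(j\in I),\qquad\gamma_0=2\gamma\Delta,\qquad\theta_0=\frac{\theta_*-\bar\theta}{2\Delta}.
$$
The value $\gamma_0$ is admissible, and $\mu$ is the same for every draw. Under the two priors, $\theta_0$ has mean $\mp1/2$ and variance at most $1/(64\sqrt J)$. Condition each prior on $\theta_0$ lying within $1/4$ of its mean. By Chebyshev's inequality, this changes each prior by at most $1/(4\sqrt J)$ in total variation. The conditioned priors are supported on valid problems, and their values of $\theta_0$ are separated by $1/2$. It remains to compare the source laws under the unconditioned priors.

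For $j\in I$, let $N_j\sim\mathrm{Bin}(n,1/k)$ count the examples whose label and prediction both lie in pair $j$. Reveal the whole source sample except the sign products $\eta\zeta$ of these examples. The law of the revealed part does not depend on $(a_j)$. Given that part, the $J$ blocks of hidden signs are independent under either prior.

Given $a_j$, the signs $z_1,\dots,z_{N_j}$ in block $j$ have density $\prod_l(1+\gamma a_jz_l)$ with respect to the uniform law. Expand this product in the orthonormal basis of monomials. Terms of degree below $D$ cancel between the two priors. So the two laws of block $j$ are within total variation
$$
\Big(\sum_{r\ge D}\binom{N_j}r\gamma^{2r}\Big)^{1/2}.
$$
Put $\lambda=n\gamma^2/k=30n/n_0$. For small enough $c$, the assumption on $n$ gives $\lambda\le e^{-41}D$. Using $\mathbb E\binom{N_j}r\le(n/k)^r/r!$ and Jensen's inequality, the total variation between the source laws is at most
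$$
J\Big(\sum_{r\ge D}\frac{\lambda^r}{r!}\Big)^{1/2}\le J\Big(\frac{e\lambda}D\Big)^{D/2}\le Je^{-20D}\le\frac{e^{20}}J .
$$
For large $J$, the conditioned priors therefore give data laws within total variation $1/2$. Hence $\mathfrak M\gtrsim W^2$. ∎

*Proof of Proposition 6.* Take $k=4J$, $\gamma=a_j=1$, $\gamma_0=J^{-1/2}$, $\theta_j=1$ on $I$, and $\theta_0=0$. Then $M^2\le30k^2$, $n_*\le30k$ and $\rho\le2$, so (5) gives the claim about $\hat w$. Also $\|V^{-1}\mathbf 1_I\|\ge2J$, which gives $1/\sigma\ge k\|V^{-1}\|_{\rm op}\ge k^{3/2}$.

By Chernoff's bound, the following hold with probability tending to one: every label count lies in $[n/(2k),2n/k]$, and $\hat\mu_{(j,+)}\in[1/(2k),2/k]$ for every $j\in I$. We work on this event. When $\hat C$ is invertible, write $v=\hat C^{-1}\hat\mu$.

**Small biases add up.** For $j\in I$, class $(j,\eta)$ is predicted as $(j,\eta)$ or $(h,\eta)$ with equal probability, and no other class is predicted as $(j,\eta)$. Let $A_j$ and $A_j'$ count these two outcomes for class $(j,+)$. Since $\hat\mu_{(j,-)}=0$, we have $v_{(j,-)}=0$ and $v_{(j,+)}=n\hat\mu_{(j,+)}/A_j$.

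Let $v'$ be the restriction of $v$ to $I'\times\{\pm1\}$. Let $\chi$ be row $(h,+)$ minus row $(h,-)$ of $\hat C$, restricted to the same classes. Subtracting the two corresponding equations gives
$$
\sum_{j\in I}\hat\mu_{(j,+)}\frac{A_j'}{A_j}+\langle\chi,v'\rangle=\hat\mu_{(h,+)}-\hat\mu_{(h,-)} .
$$
Both the right side and $\sum_{j\in I}\hat\mu_{(j,+)}$ equal $1/4+O_{\mathbb P}(m^{-1/2})$. Moreover, $\langle\chi,\mathbf 1\rangle=O_{\mathbb P}(n^{-1/2})$. Thus
$$
-\langle\chi,v'-\mathbf 1\rangle=\sum_{j\in I}\hat\mu_{(j,+)}\Big(\frac{A_j'}{A_j}-1\Big)+O_{\mathbb P}(n^{-1/2}).
$$
With $\kappa_j=(A_j-A_j')/(A_j+A_j')$, we have
$$
\frac{A_j'}{A_j}-1=-2\kappa_j+\frac{2\kappa_j^2}{1+\kappa_j}\ge-2\kappa_j+\kappa_j^2 .
$$
Given the source labels and the target sample, the $\kappa_j$ are independent and centered, with $\mathbb E\kappa_j^2=1/(A_j+A_j')$. So $\sum_j\hat\mu_{(j,+)}(\kappa_j^2-2\kappa_j)$ has conditional mean at least $k/(16n)$ and conditional variance at most $18/n$. Since $n\ll k^2$, with probability tending to one either $\hat C$ is singular or
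$$
|\langle\chi,v'-\mathbf 1\rangle|\ge k/(20n).\tag{15}
$$

**The total bias is amplified.** Let $\mathcal G$ contain all the data except the prediction signs of the source examples with label in $I'\times\{\pm1\}$ and prediction in $\{h\}\times\{\pm1\}$. In the system $\hat Cv=\hat\mu$, replace the two equations indexed by $h$ with their sum. The resulting $k-1$ equations are $\mathcal G$-measurable, and they define a line when $\hat C$ is invertible. Hence $v'-\mathbf 1$ lies in a $\mathcal G$-measurable subspace of dimension at most two. Let $\Pi$ be the orthogonal projection onto it.

Given $\mathcal G$, the $2J$ coordinates of $\chi$ are independent. Their means have absolute value at most $4\gamma_0/k$, and their variances are at most $2/(kn)$. So, with probability tending to one,
$$
\|\Pi\chi\|\le\sqrt{32}/k+O_{\mathbb P}\big((kn)^{-1/2}\big)\le6/k .
$$
Combining this with (15) and the Cauchy–Schwarz inequality gives $\|v-w\|\ge\|v'-\mathbf 1\|\ge k^2/(120n)$. ∎

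## B Concentration inequalities

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). We regard $\mathbb C^k$ as a real Hilbert space.

**Lemma 7 (Bernstein's inequality for Hilbert-space martingales).** *Let $\xi_1,\dots,\xi_n$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\|\xi_t\|\le a$ for all $t$ and $\sum_t\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\nu^2$. Then for every $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$
\max_{t\le n}\Big\|\sum_{l\le t}\xi_l\Big\|\le\nu\sqrt{2\ell}+\tfrac23a\ell .
$$
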